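# Infinite-horizon Guarantees for Data-driven Abstractions under Unbounded Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven ℓ-complete abstraction is assembled from the ℓ-sequences seen in sampled output traces, and is refined by increasing ℓ. Its probably approximately correct (PAC) guarantee extends to infinite time at the price of a factor $1/\varphi$, which is assumed known. We determine when this factor can be chosen independently of ℓ, and compute its best value. Such a choice forces almost every behaviour to be ultimately periodic, and the best factor then tends to one exponentially fast in the sampling horizon. We find the worst-case exponent of the resulting sample complexity, which is optimal among procedures that return no spurious sequence. We then show that an ℓ-independent factor exists for $C^2$ systems with uniformly expanding, possibly chaotic, transients and periodic attractors away from cell boundaries. For such interval maps, with fine partitions and long enough memory and traces, the error after $N$ trajectories is $N^{d-1+o(1)}$, where $d$ is the Hausdorff dimension of the repeller.

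## 1 Introduction

Finite abstractions can be learned from a black-box system by recording its outputs. Coppola, Peruffo and Mazo [1] take as abstract states the ℓ-sequences that appear in $N$ random traces of length $H$. The scenario theory bounds the probability that a new trace of length $H$ is missing from the abstraction. To pass to infinite traces, they assume that the probability of meeting any set of ℓ-sequences within $k=H-\ell$ steps is at least $\varphi(k)$ times the probability of ever meeting it. We call this the *horizon assumption*.

The memory ℓ is rarely known in advance, since one increases it until spurious counterexamples disappear. For each fixed ℓ, every system satisfies the horizon assumption for some $k$ and some $\varphi(k)>0$, because there are finitely many ℓ-sequences. It is therefore natural to ask whether one function $\varphi$ can serve a whole refinement loop. This is so for the two classes for which [1] proves the assumption, stable affine systems and systems with a deterministic ℓ-complete model. Both have finitely many behaviours, so refinement eventually changes nothing. Which other systems have this property, and how much data does their refinement require?

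**Contributions.** Let $\varphi_\infty(k)$ be the best constant valid for all ℓ.

- We give an exact formula for $\varphi_\infty(k)$. It vanishes unless almost every behaviour is ultimately periodic (Theorem 1).
- We show that the horizon assumption improves itself: either $\varphi_\infty\equiv0$, or $\varphi_\infty(k)\to1$ exponentially fast (Theorem 2 and Corollary 1).
- With $q$ outputs and $\varphi_\infty(k)\ge\varphi\in(0,1)$, we show that $O(\epsilon^{-\gamma})$ trajectories give error $\epsilon$, at fixed confidence, for all ℓ at once. Here
$$\gamma=1+\frac{(k+1)\ln q}{\ln(1/(1-\varphi))}.\tag{1}$$
No procedure that avoids spurious sequences has a smaller worst-case exponent (Theorem 3).
- We prove $\varphi_\infty(k)\to1$ for $C^2$ systems, in any dimension, with expanding transients and periodic attractors interior to the cells (Theorem 4). For the logistic family with an interval partition cut at $1/2$, we decide the question at all but countably many parameters (Corollary 2).
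- For interval maps of this kind with finitely many critical points, fine partitions, and ℓ and $H-\ell$ above a multiple of $\ln N$, the error is $N^{d-1+o(1)}$. The mean scenario complexity is $N^{d+o(1)}$, so it measures the dimension $d$ of the repeller (Theorem 5).

**Related Work.** The closest results are those of [1] and its sequels, which treat linear systems [2] and, under Lipschitz-type and contraction hypotheses, control systems [3]. They give sufficient conditions for extending the horizon. To our knowledge, no necessary condition, lower bound on the data, or guarantee for chaotic transients has been given for these abstractions. Horizons for data-driven invariant sets are studied in [5], and the role of memory in Markov abstractions in [6]. Minimax bounds for finite-time reachable sets, in Hausdorff distance, appear in [7].

We use several classical ideas. Theorem 1 relies on the Morse–Hedlund theorem [8]. The passage from a bounded sum to exponential decay in Theorem 2 is in the spirit of Datko's theorem [9] and of Lyapunov measures [10]. Power laws for occupancy counts go back to Karlin [11], and missing mass is related to covering numbers in [12]. The number $1-d$ is familiar as the uncertainty exponent of fractal basin boundaries [13]. The distortion estimates of Appendix A.2 are standard.

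## 2 Preliminaries

### 2.1 Notation

Consider the system
$$x_{t+1}=f(x_t),\qquad y_t=h(x_t),\qquad x_0\sim\mathcal P,$$
on a domain $\mathcal D\subseteq\mathbb R^n$, with $f,h$ measurable and an output set $\mathcal Y$ of size $q$. A trajectory that leaves $\mathcal D$ moves to an absorbing state with its own output $y^\dagger$, which we count as an ordinary symbol.

The behaviour of $x$ is its output sequence $b(x)\in\mathcal Y^{\mathbb N}$, and $\mathbb P$ is the law of $b(x_0)$. For a finite or infinite sequence $u$, the cylinder $\langle u\rangle$ is the set of infinite sequences that begin with $u$. Its equivalence class is $[u]=\{x\in\mathcal D:b(x)\in\langle u\rangle\}$. The classes $[y]$ are the *cells*.

Let $\sigma$ delete the first symbol of a sequence. For $S\subseteq\mathcal Y^{\mathbb N}$ put
$$T_S(w)=\inf\{t\ge0:\sigma^tw\in S\},\qquad \mu_k(S)=\mathbb P[T_S\le k],\qquad\mu_\infty(S)=\mathbb P[T_S<\infty].$$
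We drop the braces for singletons. Let $\tau(w)$ be the number of distinct shifts of $w$. We call $w$ a *lasso* if $\tau(w)<\infty$, that is, if $w$ is ultimately periodic. Its *transient* is the first $t$ for which $\sigma^tw$ is periodic, and $\tau(w)$ is the transient plus the period. There are countably many lassos.

### 2.2 Data-driven Abstractions and Scenario Bounds

Draw $N$ independent initial states and record $H\ge\ell$ outputs from each. The abstraction of [1] has the witnessed ℓ-sequences as states, all initial. Each state outputs its first symbol, and $u\to v$ is a transition when the last $\ell-1$ symbols of $u$ are the first $\ell-1$ symbols of $v$ (the domino rule). The *domino completion* repeatedly adds all successors of any state that has none.

The *violation* $V$ is the probability that a new infinite behaviour is not generated by the abstraction. The *complexity* $s_N^*$ is the least number of sampled traces that together exhibit all witnessed ℓ-sequences.

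**Definition 1.** Let $\varphi_\ell(k)$ be the largest $\varphi\in[0,1]$ such that $\mu_k(S)\ge\varphi\,\mu_\infty(S)$ for every union $S$ of cylinders of length ℓ. This number is non-increasing in ℓ and non-decreasing in $k$. Set $\varphi_\infty(k)=\inf_\ell\varphi_\ell(k)$.

Let $U$ be the union of the cylinders of the unwitnessed ℓ-sequences. Before completion, the abstraction generates exactly the sequences whose shifts all avoid $U$. Hence, when the denominator is positive,
$$V\le\mu_\infty(U)\le\frac{\mu_{H-\ell}(U)}{\varphi_\ell(H-\ell)}.\tag{2}$$
The first inequality is an equality if the completion adds nothing. The scenario theory [4] provides a computable $\bar\epsilon(s_N^*,\beta,N)$ that bounds $\mu_{H-\ell}(U)$ with confidence $1-\beta$; see [1].

We also need a bound that involves neither ℓ nor $H$. Let $M_N$ be the probability that a new infinite behaviour differs from those of all $N$ sampled states. Then $\mu_{H-\ell}(U)\le M_N$ for all ℓ and $H$.

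**Lemma 1.** *If some set of $m$ behaviours has probability at least $1-\eta$, then $\mathbb E s_N^*\le m+N\eta$ and, with confidence $1-\beta$,*
$$M_N\le\eta+\frac{m\ln2+\ln(1/\beta)}N.$$

*Proof.* The complexity is at most the number of distinct sampled behaviours, which gives the first claim. The given set has $2^m$ subsets, and a subset of probability above $z$ is missed by the sample with probability at most $e^{-Nz}$. A union bound gives the second claim. □

> **Problem Statement.** Characterise the systems for which $\varphi_\infty(k)>0$ for some $k$, and determine how many trajectories make their abstractions accurate over the infinite horizon for every ℓ.

## 3 Refinement and Infinite Behaviours

No regularity of $f$ or $h$ is needed in this section.

### 3.1 The Optimal Constant

**Theorem 1.** *For all $\ell\ge1$ and $k\ge0$,*
$$\varphi_\ell(k)\cdot\mathbb E\min(\ell+1,\tau)\le k+1.\tag{3}$$
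*In particular, $\varphi_\infty\equiv0$ unless almost every behaviour is a lasso. If almost every behaviour is a lasso, then*
$$\varphi_\infty(k)=\inf_w\ \mathbb P[\,T_w\le k\mid T_w<\infty\,],\tag{4}$$
*where $w$ ranges over the lassos with $\mu_\infty(w)>0$. In this case $\mu_k(S)\ge\varphi_\infty(k)\mu_\infty(S)$ for every measurable $S$. If $\varphi_\infty(k)>0$, almost every behaviour has period at most $(k+1)/\varphi_\infty(k)$.*

*Proof.* Sum $\mu_k(\langle u\rangle)\ge\varphi_\ell(k)\mu_\infty(\langle u\rangle)$ over $u\in\mathcal Y^\ell$. The left side is at most $k+1$. The sum $\sum_u\mu_\infty(\langle u\rangle)$ is the expected number of distinct ℓ-sequences in a behaviour. By the Morse–Hedlund theorem, this count increases strictly with ℓ, from the value 1 at $\ell=0$, until it reaches $\tau$. This proves (3).

Suppose now that almost every behaviour is a lasso, and let $c$ be the infimum in (4). If $u_\ell$ is the prefix of $w$ of length ℓ, then $\mu_k(\langle u_\ell\rangle)\ge\varphi_\infty(k)\mu_\infty(w)$. The left side decreases to $\mu_k(w)$, so $c\ge\varphi_\infty(k)$.

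For the converse, given $S$, form a set of lassos $S'\subseteq S$ containing:

- one element of $S$ from each periodic orbit of $\sigma$ that meets $S$;
- every non-periodic lasso of $S$ none of whose later shifts is in $S$.

If the orbit of a lasso meets $S$, it contains exactly one element of $S'$. This is the chosen representative if its cycle meets $S$, and its last element in $S$ otherwise. The events $\{T_v<\infty\}$, $v\in S'$, therefore partition $\{T_S<\infty\}$ up to a null set, and
$$\mu_k(S)\ge\sum_{v\in S'}\mu_k(v)\ge c\sum_{v\in S'}\mu_\infty(v)=c\,\mu_\infty(S).$$

Finally, let a cycle of period $p$ be reached with probability $\pi>0$. Each of its elements $v$ has $\mu_\infty(v)=\pi$, while the numbers $\mu_k(v)$ sum to at most $(k+1)\pi$. Thus $p\,\varphi_\infty(k)\le k+1$. □

*Remark 1.* The obstruction is present in the data as well. A behaviour that is not a lasso contains at least $\ell+1$ distinct ℓ-sequences. Hence $\mu_\infty(U)\ge\mathbb P[\tau=\infty]$ whenever $N(H-\ell+1)\le\ell$.

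### 3.2 Trading Memory for Horizon

A weak constant at one memory length yields a strong constant at a shorter one, provided the traces are extended.

**Theorem 2.** *Let $\ell,m\ge1$, $k\ge0$ and $k_m=m(k+1)+k$. Every system satisfies*
$$1-\varphi_\ell(k_m)\le\bigl(1-\varphi_{\ell+m(k+1)}(k)\bigr)^m.$$

*Proof.* Put $L=\ell+m(k+1)$ and $\varphi=\varphi_L(k)$. Let $S$ be a union of cylinders of length ℓ. Define $Z=T_S\circ\sigma^k$ and $G(j)=\mathbb P[j\le Z<\infty]$. For $k\le j<m(k+1)$, the set $S_j=\{T_S=j\}$ is a union of cylinders of length $L$.

If $\sigma^iw\in S_j$ with $i\le k$, the first visit to $S$ from time $i$ onwards occurs at time $i+j\ge k$. Thus $Z(w)=i+j-k\in[j-k,j]$, and
$$\mu_k(S_j)\le G(j-k)-G(j+1).$$
If instead $j<Z(w)<\infty$, then $w$ visits $S_j$ at time $k+Z(w)-j$. By the previous observation, it does not visit $S_j$ at any time $i\le k$. Hence
$$\mu_\infty(S_j)\ge\mu_k(S_j)+G(j+1).$$
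Combining these bounds with $\mu_k(S_j)\ge\varphi\,\mu_\infty(S_j)$ gives
$$\varphi\,G(j+1)\le(1-\varphi)\mu_k(S_j)\le(1-\varphi)\bigl(G(j-k)-G(j+1)\bigr),$$
that is, $G(j+1)\le(1-\varphi)G(j-k)$. Apply this with $j=i(k+1)-1$ for $i=1,\dots,m$. Since $T_S>k_m$ implies $Z=T_S-k$, we obtain
$$\mu_\infty(S)-\mu_{k_m}(S)\le G(m(k+1))\le(1-\varphi)^mG(0)\le(1-\varphi)^m\mu_\infty(S).\qquad\square$$

**Corollary 1.** *Either $\varphi_\infty\equiv0$, or $\varphi_\infty(k)\to1$ exponentially fast. More precisely, if $\varphi_\infty(k)\ge\varphi>0$, then for all $m\ge1$:*

1. *$\varphi_\infty(k_m)\ge1-(1-\varphi)^m$;*
2. *the transient exceeds $k_m$ with probability at most $(1-\varphi)^m$;*
3. *for any ℓ and $H=\ell+k_m$, with confidence $1-\beta$,*
$$V\le\frac{\bar\epsilon(s_N^*,\beta,N)}{1-(1-\varphi)^m}.$$

*Proof.* Item 1 follows from Theorem 2. For item 2, apply Theorem 1 at horizon $k_m$ to the set $S$ of periodic sequences. Item 3 follows from (2). □

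The factor $1/\varphi$ of [1] can thus be brought arbitrarily close to one by extending the traces, with no further knowledge of the system.

### 3.3 Sample Complexity

Fix $q\ge2$, $k\ge0$ and $\varphi\in(0,1)$. Let $\mathcal C$ be the class of systems with $q$ outputs and $\varphi_\infty(k)\ge\varphi$, and let $\gamma$ be as in (1). Call an ℓ-sequence $u$ *spurious* if $\mu_\infty(\langle u\rangle)=0$.

**Theorem 3.** *There are $c,C>0$, depending only on $q,k,\varphi$, such that the following holds for $0<\epsilon<c$.*

1. *If $N\ge C(\epsilon^{-\gamma}+\epsilon^{-1}\ln(1/\beta))$, then for every system in $\mathcal C$, with confidence $1-\beta$, we have $V\le\mu_\infty(U)\le\epsilon$ simultaneously for all ℓ and all $H\ge\ell+k$.*
2. *Let $\ell\ge C\ln(1/\epsilon)$. Consider any procedure, possibly randomised, that reads $N$ independent infinite behaviours and returns a set of ℓ-sequences. Suppose that, for every system in $\mathcal C$, with probability at least $3/4$, the set contains no spurious sequence and its domino transition system has violation at most $\epsilon$. Then $N\ge c\,\epsilon^{-\gamma}$.*

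*Proof.* See Appendix A.1. □

Some restriction is needed in item 2, since returning all of $\mathcal Y^\ell$ gives zero violation. Witnessed sequences are almost surely not spurious, so item 1 shows that they attain the optimal exponent. Item 1 also allows ℓ to be chosen after seeing the data.

## 4 Nonlinear Systems

### 4.1 Systems with Expanding Transients

Formula (4) does not require bounded transients. We begin with a case that has explicit constants.

**Proposition 1.** *Suppose that $\mathcal P(\mathcal D\cap f^{-1}A)\le\theta\,\mathcal P(A)$ for all measurable $A\subseteq\mathcal D$, with $0<\theta<1$. Then $\varphi_\infty(k)\ge1-\theta^k$ for every output map.*

*Proof.* The probability that $x_0,\dots,x_k\in\mathcal D$ is at most $\theta^k$. So almost every behaviour ends in $(y^\dagger)^\omega$, and the ratio in (4) for this lasso is at least $1-\theta^k$.

Any other $w$ in (4) is non-periodic, so it is visited at most once. Hence the set of states with $T_w=t+1$ is the preimage in $\mathcal D$ of the set with $T_w=t$. This gives $\mathbb P[T_w=t+1]\le\theta\,\mathbb P[T_w=t]$, and therefore $\mathbb P[k<T_w<\infty]\le\theta^{k+1}\mu_\infty(w)$. □

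For uniform $\mathcal P$, the hypothesis holds if $f$ is piecewise $C^1$, at most $p$-to-one, and $|\det Df|\ge p/\theta$. We now allow critical points, contraction, and several attractors.

**Assumption E.** The domain $\mathcal D$ is compact, $f$ is $C^2$ on a neighbourhood of it, and $\mathcal P$ has a density between two positive constants on $\mathcal D$. There is a finite, possibly empty, family of asymptotically stable periodic orbits whose points lie in the interiors of cells. The *repeller* $\Lambda$, consisting of the states that neither exit $\mathcal D$ nor converge to one of these orbits, has zero volume and lies in the interior of $\mathcal D$. It is uniformly expanding: for some $m$, $\|Df^m(x)^{-1}\|<1$ for all $x\in\Lambda$.

The dynamics on $\Lambda$ may be chaotic. Away from the stable orbits, the cells need only be measurable.

**Theorem 4.** *Under Assumption E, $\varphi_\infty(k)\to1$ exponentially fast.*

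*Proof.* See Appendix A.2. □

The constants in Theorem 4 depend on the system. A numerical certificate still needs one known pair $(k,\varphi)$, after which Corollary 1 applies.

**Corollary 2.** *Let $f_a(x)=ax(1-x)$ on $[0,1]$, with $1<a\le4$ and $\mathcal P$ uniform. Fix a partition into finitely many intervals, with $1/2$ among the endpoints. For all but countably many $a$, we have $\varphi_\infty(k)\to1$ if $f_a$ has an attracting periodic orbit, and $\varphi_\infty\equiv0$ otherwise. The first conclusion holds on an open dense set of parameters, and the second on a set of positive measure.*

*Proof.* See Appendix A.3. □

### 4.2 Interval Maps and the Dimension of the Repeller

Let Assumption E hold with $n=1$ and $\Lambda\ne\emptyset$. Let $\mathcal N(\delta)$ be the least number of intervals of length $\delta$ that cover $\Lambda$, and put
$$\mathcal N^*(N)=\sum_{0\le j\le\log_2N}\mathcal N(2^{-j}).$$
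A compact invariant expanding set of a $C^2$ interval map has a box dimension, equal to its Hausdorff dimension $d$. This follows from [18], since its small pieces are mapped into it at unit scale with bounded distortion. Hence both $\mathcal N(1/N)$ and $\mathcal N^*(N)$ equal $N^{d+o(1)}$.

**Theorem 5.** *Suppose also that $\mathcal D$ and the cells are intervals, and that $f$ has finitely many critical points in $\mathcal D$. Then $d<1$, and there are positive constants $c,C,k_0$, depending on the system, with the following properties.*

1. *For all ℓ and $H$, $\mathbb Es_N^*\le C\mathcal N^*(N)$. With confidence $1-\beta$, simultaneously for all ℓ and all $H\ge\ell+k_0$,*
$$V\le C\,\frac{\mathcal N^*(N)+\ln(1/\beta)}N.$$
2. *Suppose the cells are shorter than a threshold $r>0$ that depends only on $f$ and $\mathcal D$. If $N$ is large, $\ell\ge C\ln N$ and $H\ge\ell+C\ln N$, then $\mathbb Es_N^*\ge c\,\mathcal N(1/N)$ and, with probability at least $3/4$,*
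$$V\ge c\,\frac{\mathcal N(1/N)}N.$$

*Proof.* See Appendix A.4. □

In the regime of item 2, the abstraction needs $\epsilon^{-1/(1-d)+o(1)}$ trajectories to reach violation $\epsilon$. If $d>0$ and $\mathcal N(\delta)$ is comparable to $\delta^{-d}$, the two items match up to constants. This lower bound concerns the abstraction of [1], whereas that of Theorem 3 covers other procedures.

## 5 Examples

### 5.1 Tent Map with Escape

Let $f(x)=a\min(x,1-x)$ on $[0,1]$, with $a>2$ and $\mathcal P$ uniform. Proposition 1 applies with $\theta=2/a$, and the survival probability is exactly $\theta^k$. Hence, for every partition,
$$\varphi_\infty(k)=1-(2/a)^k.$$
The repeller is a Cantor set with $\mathcal N(\delta)$ comparable to $\delta^{-d}$, where $d=\ln2/\ln a$. Rounding the tip of the map and enlarging the domain to $[-1,2]$ leaves this set unchanged, and Theorem 5 then applies. In the regime of its item 2, violation $\epsilon$ requires about $\epsilon^{-2.71}$ trajectories for $a=3$, and about $\epsilon^{-15.2}$ for $a=2.1$.

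### 5.2 Linear Saddle

Let $f(x,z)=(2x,\lambda z)$ on $[-1,1]^2$, with $\mathcal P$ uniform. The output is $y_1$ if $|z|\le|x|$, and $y_2$ otherwise. For $1/2<\lambda<1$, Proposition 1 gives $\varphi_\infty(k)\ge1-(2\lambda)^{-k}$.

For $\lambda=1/2$, consider $w_m=y_1^m(y^\dagger)^\omega$, whose class is
$$[w_m]=\{2^{-m}<|x|\le2^{1-m},\ |z|\le|x|\}.$$
The map preserves area, and $f^{-t}[w_m]\subseteq\mathcal D$ for $t<m$. The ratio in (4) is therefore at most $(k+1)/m$, and $\varphi_\infty\equiv0$. The exit time has the same geometric law for all these values of $\lambda$. So exponentially short transients are necessary for $\varphi_\infty\not\equiv0$, but they are not sufficient.

*Remark 2.* It is stated in [1, Section 4.2] that unstable affine systems admit $\varphi(k)=1$ for large $k$. This needs a correction. For $f(x)=2x$ on $[-1,1]$ with uniform $\mathcal P$, the cell $(1/2,1]$ has $\mu_k/\mu_\infty=1-2^{-k-1}$. For uniform $\mathcal P$ and a system matrix $A$ with $|\det A|>1$, Proposition 1 supplies the valid choice $\varphi(k)=1-|\det A|^{-k}$.

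## 6 Conclusions and Future Work

We have characterised the systems whose horizon assumption withstands arbitrary refinement. For these systems the loss in passing to infinite time vanishes exponentially with the length of the traces. The remaining cost is the number of trajectories, whose exponent we have found in the worst case and for interval maps with expanding transients. Two cases remain open: volume-contracting saddles in the interior of a cell, and the counterpart of Theorem 5 in higher dimension.

## A Proofs

Constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 3

*Proof of (1).* Let $m$ be the least integer with $(1-\varphi)^m\le\varphi\epsilon/2$. By Theorem 1 and Corollary 1, with probability at least $1-\varphi\epsilon/2$ a behaviour has the form $uv^\omega$, with $|u|=k_m$ and $|v|\le(k+1)/\varphi$. The number of such sequences is at most
$$2q^{k_m+(k+1)/\varphi}\le C\epsilon^{1-\gamma}.$$
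For the stated $N$, Lemma 1 gives $M_N\le\varphi\epsilon$ with confidence $1-\beta$. The claim follows from (2).

*Proof of (2).* Put $\theta=(1-\varphi)^{1/(k+1)}$, so that $q/\theta=\theta^{-\gamma}$. Let $J$ be the largest integer with $(1-\theta)\theta^J\ge8\epsilon$. For suitable $c,C$ we have $2\le J\le\ell$.

Take $\mathcal Y=\{0,\dots,q-1\}$ and $L_0=\{0^\omega\}$. For $j\ge1$, let $L_j$ consist of the sequences $u0^\omega$ in which $u$ has length $j$ and ends in a nonzero symbol. Split $L_J$ into $M=(q-1)q^{J-1}/2$ fixed pairs, and keep one member of each pair, independently and uniformly.

The states of the system are the kept sequences together with $L_0,\dots,L_{J-1}$. The dynamics is $\sigma$ and the output is the first symbol. A state in $L_j$ has initial probability $(\theta/q)^j/Z$, where the normalising constant $Z\in[1,1/(1-\theta)]$ does not depend on the choices.

Each state with $T_w=t+1$ is a preimage of a state with $T_w=t$, and has $\theta/q$ times its probability. There are at most $q$ preimages, so $\mathbb P[T_w=t+1]\le\theta\,\mathbb P[T_w=t]$. By (4), $\varphi_\infty(k)\ge1-\theta^{k+1}=\varphi$. Every choice therefore gives a system in $\mathcal C$.

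Each kept sequence has probability $\pi=(\theta/q)^J/Z$, and $M\pi\ge(1-\theta)\theta^J/4\ge2\epsilon$. Since $\ell\ge J$, the ℓ-prefix of each discarded sequence is spurious.

Suppose $N\pi\le1/16$. By Markov's inequality, with probability at least $7/8$ fewer than $M/2$ pairs are observed. The unobserved pairs then carry probability above $\epsilon$, so a successful procedure must return the prefix of a member of an unobserved pair. Given the data, the choices in unobserved pairs are still uniform. The lexicographically first such returned prefix is thus spurious with probability $1/2$.

The average success probability is then at most $1/8+1/2<3/4$, a contradiction. Hence
$$N>\frac1{16\pi}\ge\frac{\theta^{-\gamma J}}{16}\ge c\,\epsilon^{-\gamma}.\qquad\square$$

### A.2 Proof of Theorem 4

The states that exit or converge to a stable orbit form a relatively open subset of $\mathcal D$. So $\Lambda$ is compact, and $\mathcal D\cap f^{-1}\Lambda=\Lambda$. For $\rho>0$ and $t\ge1$ write
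$$R=\{x:\operatorname{dist}(x,\Lambda)<\rho\},\qquad R_t=\{x:x,\dots,f^{t-1}x\in R\}.$$
If $\Lambda$ is empty, so are these sets.

**Lemma 2.** *There are $\rho,r,C>0$, $\theta\in(0,1)$ and a compact neighbourhood $R'\subseteq\mathcal D$ of $\Lambda$, disjoint from the stable orbits and all independent of $h$, with the following properties. We have $\|Df^t(x)^{-1}\|\le C\theta^t$ whenever $x,\dots,f^{t-1}x\in R'$. Each $x\in R_t$ has a connected neighbourhood $K=K(x,t)$ such that:*

1. *$f^t$ maps $K$ diffeomorphically onto the ball $B(f^tx,r)$, and $f^iK\subseteq R'$ for $i\le t$;*
2. *$K$ meets $\Lambda$, $\operatorname{diam}K\le\theta^t$, and $|\det Df^t|$ varies on $K$ by a factor at most $C$;*
3. *$K$ contains every $z$ with $\|f^iz-f^ix\|<r$ for $0\le i\le t$;*
4. *distinct $x,x'\in R_t$ with $f^tx=f^tx'$ have disjoint sets $K$.*

*Proof.* On a small enough $R'$, $Df$ is invertible and $\|(Df^m)^{-1}\|$ is bounded by a number below one. This gives the derivative bound, with a constant $C_0\ge1$.

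The inverse function theorem and compactness give $r_0,r_1>0$ such that, for $x$ within $r_0$ of $\Lambda$, the ball $B(x,r_0)$ lies in $R'$, $f$ is injective on it, and its image contains $B(fx,r_1)$. Choose $r$ with $2C_0r<\min(r_0,r_1,1)$. Then choose $\rho<r$ so that all points of $f(R)$ are at distance less than $r$ from $\Lambda$.

Pull $B(f^tx,r)$ back along the orbit by the local inverses. By the mean value inequality, the $i$-th pull-back lies within $C_0\theta^ir$ of $f^{t-i}x$, so the next one is defined. Let $K$ be the last one. This gives item 1 and the diameter bound. The ball meets $\Lambda$, hence so does $K$. The distortion bound follows by summing the variation of the Lipschitz function $\ln|\det Df|$ over the pull-backs.

Item 3 follows by backward induction from local injectivity. For item 4, two inverse branches of a local diffeomorphism over a ball coincide if they agree at one point. □

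Let $O$ be a forward-invariant open neighbourhood of the stable orbits. Take it so small that it lies in the interiors of the cells, at positive distance from $\Lambda$, and that each of its points has the behaviour of one of the stable periodic points.

**Lemma 3.** *There are $n_0$, $\rho'>0$, $C$ and $\theta_1<1$ such that:*

1. *every state of $\mathcal D\setminus R$ exits or enters $O$ within $n_0$ steps, and its trajectory never comes within $\rho'$ of $\Lambda$;*
2. *$\operatorname{vol}(R_t\cap f^{-t}A)\le C\theta_1^t\operatorname{vol}(A)$ for all $t\ge1$ and all measurable $A$.*

*Proof.* The bound $n_0$ follows from continuity and compactness of $\mathcal D\setminus R$. The states of $\mathcal D$ visited up to time $n_0$ form a compact set disjoint from $\Lambda$, and later ones lie in $O$. This gives $\rho'$.

For item 2, set
$$\alpha_t=\sup_z\sum_{x\in R_t,\ f^tx=z}|\det Df^t(x)|^{-1}.$$
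The chain rule gives $\alpha_{s+t}\le\alpha_s\alpha_t$. By Lemma 2, each summand is at most $C\operatorname{vol}K(x,t)$, and these sets are disjoint. Therefore
$$\alpha_t\le C\operatorname{vol}\{x:x,\dots,f^tx\in R'\}.$$
The sets on the right decrease to $\Lambda$, which has zero volume. So $\alpha_t\to0$, and submultiplicativity makes the decay exponential. The change of variables formula concludes. □

We now prove the theorem. Almost every behaviour is a lasso, since $\Lambda$ is null. Let $F$ consist of $(y^\dagger)^\omega$ and all shifts of behaviours of states in $\mathcal D\setminus R$. This set is finite by Lemma 3(1).

If $w\notin F$ and $\sigma^tb(x)=w$ with $t\ge1$, then $x\in R_t$ and $f^tx\in[w]$. Lemma 3(2) and the density bounds give
$$\mu_\infty(w)\le C\sum_{t\ge0}\theta_1^t\operatorname{vol}[w]\le C\mu_0(w).$$
For the finitely many $w\in F$ with $\mu_\infty(w)>0$, we have $\mu_k(w)>0$ once $k$ is large. By (4), $\varphi_\infty(k)>0$ for some $k$, and Corollary 1 applies. □

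### A.3 Proof of Corollary 2

We use two classical facts about $f_a$ [14, Chapters II–IV].

- If $f_a$ has a hyperbolic attracting periodic orbit, the complement of its basin is uniformly expanding and null (Singer, Mañé).
- If all periodic orbits are repelling, there is no nondegenerate interval on which all iterates are monotone (Guckenheimer).

Discard the parameters for which a periodic orbit has multiplier $\pm1$, or an endpoint of a cell in $(0,1)$ is periodic. For each period, such parameters are roots of polynomials in $a$. These polynomials are nonzero, as one sees at $a=4$ for the multipliers and at $a=0$ for the endpoints. So countably many parameters are discarded.

Suppose that $f_a$ has an attracting orbit. Enlarge the domain to $[-1,2]$, with the uniform distribution and a new output outside $[0,1]$. The added states never enter $[0,1]$ and eventually exit, so Assumption E holds. For each lasso of the original system, both $\mu_k$ and $\mu_\infty$ are divided by three. Thus (4) and Theorem 4 give $\varphi_\infty(k)\to1$ for the original system.

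Otherwise all periodic orbits are repelling. Since $f_a$ is monotone on each cell, the class of an infinite sequence is an interval on which all iterates are monotone, and hence has at most one point. The countable set of lassos is then null, and $\varphi_\infty\equiv0$ by Theorem 1.

Parameters with a hyperbolic attracting orbit form an open dense set [15, 16]. Requiring that orbit to avoid the endpoints preserves both properties. Parameters with an absolutely continuous invariant probability have positive measure [17], and by the first fact they have no hyperbolic attracting orbit. □

### A.4 Proof of Theorem 5

For small $\delta$, the $\delta$-neighbourhood $\Lambda_\delta$ of $\Lambda$ lies in $\mathcal D$. For all $\delta>0$,
$$\tfrac12\delta\,\mathcal N(\delta)\le\operatorname{vol}\Lambda_\delta\le3\delta\,\mathcal N(\delta).\tag{5}$$
Since $f$ is Lipschitz, for small $\delta$ we have $\Lambda_\delta\subseteq R_t$ for some $t\ge c\ln(1/\delta)$. Lemma 3(2) then gives $\operatorname{vol}\Lambda_\delta\le C\delta^{c}$, so $d<1$.

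*Proof of (1).* Let $Q$ be the set of endpoints of the cells. Let $B$ be the union of $\Lambda$ and the set of states whose trajectories meet $Q$. The behaviour is constant on every interval of $\mathcal D\setminus B$, because its successive images are connected and avoid $Q$. We claim that $B$ is covered by $C\mathcal N^*(N)$ intervals of length $1/N$.

The set $B\setminus R$ is finite, by Lemma 3(1), since $O$ avoids $Q$ and $f$ is finite-to-one. Put $Q^*=Q\cup(B\setminus R)$. Follow any $x\in B\setminus(\Lambda\cup Q^*)$ until it first meets $Q$ or leaves $R$. This gives $t\ge1$ with $x\in R_t$ and $f^tx\in Q^*$. If the interval $K(x,t)$ has length at most $1/N$, then $x$ is within $1/N$ of $\Lambda$. These points and $\Lambda$ are covered by $3\mathcal N(1/N)\le6\mathcal N^*(N)$ intervals.

To count the other points, fix $e\in Q^*$ and $0\le j\le\log_2N$. Consider the pairs $(x,t)$ with $f^tx=e$ and $|K(x,t)|\in(2^{-j-1},2^{-j}]$. On each of these intervals, $|Df^t|$ is comparable to $2^j$.

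If a point lies in two of them, with times $t\le t'$, its trajectory stays in $R'$ until $t'$. The expansion between times $t$ and $t'$ is at least $c\,\theta^{t-t'}$, so $t'-t\le C$. Intervals with the same $t$ are disjoint by Lemma 2(4). Hence no point lies in more than $C$ of the intervals.

All of them lie within $2^{-j}$ of $\Lambda$, so by (5) there are at most $C\mathcal N(2^{-j})$. Summing over $e$ and $j$ proves the claim.

Let $m\le C\mathcal N^*(N)$ be the size of the cover. Its complement in $\mathcal D$ carries at most $m+1$ behaviours and has probability at least $1-Cm/N$. By Theorem 4, choose $k_0$ with $\varphi_\infty(k_0)\ge1/2$. Lemma 1 and (2) give both bounds.

*Proof of (2).* Take $r$ from Lemma 2. Put $\delta=\kappa/N$, with $\kappa\in(0,1]$ to be fixed. For large $N$ and $\ell\ge C\ln N$, we have $\theta^{\ell-1}\le\delta<\rho$. Let $W$ be the set of ℓ-prefixes of behaviours of states in $\Lambda_\delta$. We claim that
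$$\mu_\infty(\langle u\rangle)\le C_1\delta\qquad\text{for all }u\in W,\tag{6}$$
with $C_1$ independent of $\kappa$, $N$ and ℓ.

Let $u$ be the prefix of $b(x)$, with $x\in\Lambda_\delta$. Let $t$ be the smaller of $\ell-1$ and the first time at which $x$ leaves $R$. The cells are shorter than $r$, so $[u]\subseteq K=K(x,t)$ by Lemma 2(3). If $t=\ell-1$, then $|K|\le\delta$. Otherwise $f^tx\notin R$, and we take $z\in\Lambda$ with $|x-z|\le\delta$.

- If $z\in K$, then $\rho\le|f^tx-f^tz|\le C|Df^t(x)|\delta$.
- If $z\notin K$, the segment from $x$ to $z$ contains a component of $K\setminus\{x\}$. Its image has length $r$, so $r\le C|Df^t(x)|\delta$.

In both cases $|K|\le C/|Df^t(x)|\le C\delta$. Thus $[u]$ has volume at most $C\delta$ and, for large $N$, lies within $\rho'$ of $\Lambda$. By Lemma 3(1), a trajectory that reaches $[u]$ has stayed in $R$ until then. Summing Lemma 3(2) over time proves (6).

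Fix $\kappa$ with $C_1\kappa\le1/16$. Each $u\in W$ is then witnessed with probability at most $1/16$. By (5),
$$p_W:=\sum_{u\in W}\mathbb P(\langle u\rangle)\ge\mathcal P(\Lambda_\delta)\ge c\,\mathcal N(1/N)/N.$$
By Markov's inequality, with probability at least $7/8$ the unwitnessed elements of $W$ carry probability at least $p_W/2$.

It remains to account for the completion. By Theorem 4, Theorem 1 and Corollary 1, $\tau$ has an exponential tail. For $H-\ell\ge C\ln N$, with probability at least $7/8$ all sampled behaviours satisfy $\tau\le H-\ell$. The last ℓ-sequence of each trace then repeats an earlier one, so every state has a successor and the completion adds nothing. Hence $V=\mu_\infty(U)\ge p_W/2$ with probability at least $3/4$.

Finally, a trace whose first ℓ-sequence occurs in no other trace belongs to every subfamily that exhibits all witnessed sequences. By (6), each trace has this property with probability at least $\tfrac{15}{16}p_W$. Therefore $\mathbb Es_N^*\ge\tfrac{15}{16}Np_W\ge c\,\mathcal N(1/N)$. □
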